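# On the Number of Laplacian Eigenvalues That One Negative Edge Can Destabilize in a Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the Laplacian eigenvalues with negative real part that appear when negative edges are added to a directed graph with unit weights. In an undirected graph, one negative edge creates at most one such eigenvalue. First, we construct strongly connected directed graphs on at most $N$ nodes in which one edge of weight $-1$ creates $(\frac1{10}-o(1))N\log\log N/\log N$ of them, although the necessary stability condition of Ahmadizadeh, Shames, Martin and Nešić holds. Secondly, we prove that this order is optimal: in a unit-weight graph with a globally reachable node, negative edges of total magnitude one create at most $(2+o(1))N\log\log N/\log N$. If the total magnitude $\delta$ satisfies $\log N\ll\log(1/\delta)\ll N\log N$, the maximum is $(1+o(1))N\log\log(1/\delta)/\log(1/\delta)$, and a single edge attains it asymptotically.

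## 1. Introduction

A network of diffusively coupled agents reaches consensus when all non-trivial eigenvalues of its Laplacian matrix have positive real parts. Antagonistic couplings, modeled by negative weights, can move eigenvalues into the left half-plane. We call such eigenvalues *unstable*. Their number is the dimension of the space of disagreements that grow exponentially.

For undirected graphs, this number is well understood. Bronski and DeVille [2] gave its exact range in terms of the sign pattern. In particular, it never exceeds the number of negative edges. Its dependence on the weights is described by effective resistances and related matrices [3, 4].

For directed graphs, the literature mainly asks whether this number is zero. Mukherjee and Zelazo [5] obtained a Nyquist margin for one perturbed edge. Ahmadizadeh, Shames, Martin and Nešić [1] gave a necessary condition and a sufficient condition for a perturbed pair of nodes. They also found pairs at which an infinitesimal negative weight produces at least one unstable eigenvalue. Later work gives criteria based on eventual positivity [6] and studies the effect of one adversarial node on the leading eigenvalue [7]. General counts for finite-rank perturbations [8] apply in regions where the unperturbed resolvent is bounded, which excludes the half-plane of interest here. We know of no earlier directed counterpart of the count in [2].

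Our results determine how far the conclusion "at least one unstable eigenvalue" can be strengthened when the positive weights equal one. A single edge of weight $-1$ can destabilize order $N\log\log N/\log N$ eigenvalues, even while the necessary condition of [1] holds. We prove a matching upper bound for connected graphs, with no restriction on the degrees. For a wide range of small negative weights, the two bounds also have the same leading constant.

Several ingredients have precedents. Directed graphs that hold a random walk for a factorially long time appear in [9]. Our digit expansion is of the kind used to find interior points of self-affine sets [10]. Representing a transfer function by a difference of positive systems is familiar in positive realization theory [11]. The upper bound uses perturbation determinants with Jensen's formula, as in [8], and the random rooted forests of [12].

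Section 2 fixes the notation. Section 3 poses two questions and answers them. Section 4 applies the answers to consensus, and Section 5 concludes. The technical lemmas are proved in the appendices.

## 2. Preliminaries and Graph Notation

A directed graph has no loops, and each ordered pair $(i,j)$ carries a weight $a_{ij}$, which is zero for non-edges. Its Laplacian matrix has diagonal entries $d_i=\sum_j a_{ij}$ and off-diagonal entries $-a_{ij}$. The graph is *unweighted* if every $a_{ij}\in\{0,1\}$. As in [1], it is *connected* if some node is reachable from all nodes.

Throughout, $\mathcal G_1$ has non-negative weights, and $\mathcal G_2$ has non-positive weights on the same nodes. Their Laplacian matrices are $L_1$ and $L_2$, and $L=L_1+L_2$. We write $\delta_i$ for the total magnitude of the edges of $\mathcal G_2$ leaving $i$, and $\delta=\sum_i\delta_i>0$. Eigenvalues are counted with algebraic multiplicity. Define
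$$p(s)=\det(sI+L),\qquad p_1(s)=\det(sI+L_1).$$
For $\Re s>0$, define
$$R(s)=(sI+L_1)^{-1}=\int_0^\infty e^{-st}P(t)\,dt,\qquad F(s)=\frac{p(s)}{p_1(s)}=\det(I+L_2R(s)),$$
where $P(t)=e^{-tL_1}$ is a stochastic matrix. Thus $|R_{ij}(s)|\le R_{ij}(\Re s)$, and the rows of $R(\Re s)$ sum to $1/\Re s$.

A *forest* is a spanning subgraph without cycles in which each node has at most one outgoing edge. The matrix-forest theorem [13] is the following identity, valid for weights of any sign:
$$\det(sI+L)=\sum_{\text{forests }\mathcal F}s^{\#\text{trees of }\mathcal F}\prod_{(i,j)\in\mathcal F}a_{ij}.\tag{1}$$

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $x\ge1$, let $\tau(x)$ be the solution $t\ge 1$ of $t^t=x$. Then $\tau(x)\sim\log x/\log\log x$ as $x\to\infty$.

## 3. Problem Formulation and Results

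### 3.1. Adding a single negative edge to an unweighted graph

Suppose that $\mathcal G_1$ is connected and $\mathcal G_2$ is one edge $(u,v)$ of weight $-\delta$. Let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\bar L_1=QL_1Q^T$ and $\bar L=QLQ^T$. The necessary condition for consensus in [1, Theorem 1] is
$$r:=\delta(\mathbf e_u-\mathbf e_v)^TQ^T\bar L_1^{-1}Q\,\mathbf e_u<1.\tag{2}$$

**Question 1.** How many unstable eigenvalues can $L$ have when $\mathcal G_1$ is unweighted? Does (2) limit their number?

We first reduce the question to one scalar function.

**Lemma 1.** *Assume that $u$ is reachable from every node of $\mathcal G_1$. For $s\ge0$, the equations*
$$y_u=0,\qquad (s+d_i)y_i=1+\sum_j a_{ij}y_j\quad(i\ne u),\tag{3}$$
*written with the weights of $\mathcal G_1$, have a unique solution, which is non-negative and rational in $s$. Put*
$$f(s)=1+\sum_j a_{uj}y_j(s)-\delta y_v(s).$$
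*If $s>0$ and $f(s)=0$, then $-s$ is an eigenvalue of $L$. Furthermore, (2) holds if and only if $f(0)>0$.*

*Proof.* Deleting row and column $u$ from $L_1$ leaves a nonsingular M-matrix $\hat L$. The solution off $u$ is $(sI+\hat L)^{-1}\mathbf 1\ge0$.

Direct substitution gives $(sI+L)(\mathbf 1-sy)=sf(s)\mathbf e_u$. Hence Cramer's rule gives $p(s)=sf(s)\det(sI+\hat L)$, which proves the first claim. Since $p(s)=s\det(sI+\bar L)$, we also have
$$f(0)\det\hat L=\det\bar L=(1-r)\det\bar L_1 .$$
Both $\det\hat L$ and $\det\bar L_1$ are positive. ∎

**Theorem 1.** *Let $N\to\infty$, and let $\delta=\delta(N)\in(0,1]$ satisfy $\log(1/\delta)=o(N\log N)$. There exist a strongly connected unweighted graph $\mathcal G_1$ on at most $N$ nodes and a non-edge $(u,v)$ with the following property. After $(u,v)$ is added with weight $-\delta$, condition (2) holds and $L$ has at least*
$$(1-o(1))\frac{N}{\tau(N^{10}/\delta)}$$
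*distinct negative real eigenvalues.*

The construction places $K$ poles of $f$ near the origin by means of small subgraphs called traps. Further edges act as binary digits, which we choose so that $f$ alternates in sign at $K$ points.

*Proof.* Fix $\epsilon\in(0,1)$ and set
$$t=\tau(N^{10}/\delta),\quad m=\lceil t/\log t\rceil,\quad K=\lfloor(1-\epsilon)N/t\rfloor,\quad M=\lceil N^6/\delta\rceil.$$
Then $t\to\infty$ and $t=o(N)$, so $K\to\infty$ and $K=o(N)$. With the constant $C_1$ of Lemma 3 in Appendix A, let
$$B=\lceil K\log_2C_1+10\log_2N\rceil+4 .$$
It suffices to produce $K-1$ negative eigenvalues, with (2) holding, for all large $N$.

*Step 1: the graph.* Given digit vectors $\xi_\ell^\pm\in\{0,1\}^K$ for $1\le \ell\le B$, take a node $u$ and the following parts.

1. For $1\le j\le K$, take the trap of Lemma 2 with parameters $m$ and $Z_j=Mj^4$. Its entrance is $b_j$, and its only outgoing edge ends at $u$.
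2. Take nodes $o_1,\dots,o_{K+m}$, each with a single edge to $u$.
3. For each sign and each $\ell\le B$, take a node $c_\ell^\pm$ with $K$ outgoing edges. The $j$th edge ends at $b_j$ if $\xi^\pm_{\ell j}=1$, and at $o_j$ otherwise.
4. For each sign and each $\ell\le B$, take a node $v_\ell^\pm$ with edges to $c_\ell^\pm$ and $v_{\ell+1}^\pm$. Here $v:=v_1^-$, $v_{B+1}^+:=v$ and $v_{B+1}^-:=u$.
5. Take a path $u\to w_1\to\dots\to w_n\to v_1^+$, and give $w_i$ another $k_i-1$ edges to distinct nodes $o_j$. Choose $n=\lfloor\log_m(1/\delta)\rfloor+1$, $k_i=m$ for $i<n$, and $k_n=\lfloor m^{1-n}/\delta\rfloor$. Thus $\delta\le\prod_i k_i^{-1}\le2\delta$.

Every node reaches $u$, and the only edge leaving $u$ ends at $w_1\ne v$.

Since $Z_j\le N^{10}/\delta=t^t$, each trap has at most $2m+\log_m(t^t)+1=(1+o(1))t$ nodes. The number $n$ satisfies the same bound. The remaining parts have $O(K+m+\log N)=o(N)$ nodes. The total is therefore at most $N$.

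*Step 2: the poles.* Let $\mathbb D=\{|s|\le1/(10N)\}$. On $\mathbb D$, a product of at most $N$ factors $(1+s/k)^{\pm1}$ with $k\ge1$ differs from $1$ by at most $2N|s|$. Lemma 2 therefore gives
$$y_{b_j}(s)=\frac1{s+1/Z_j(s)},\qquad |Z_j(s)-Z_j|\le 2N|s|Z_j\quad(s\in\mathbb D).$$
In particular, $|1/Z_j(s)|\le2N^{-6}$ on $\mathbb D$. By Rouché's theorem, $s+1/Z_j(s)$ has exactly one zero $-\alpha_j$ there, and this zero is real by symmetry. From $\alpha_j=1/Z_j(-\alpha_j)$, we get
$$\alpha_j=\frac{1+O(N^{-5})}{Mj^4}.$$
We may therefore use the points $s_k$, the coordinates $\langle\cdot\rangle$ and the matrix $S$ of Lemma 3.

Since $y_{o_j}=1/(1+s)$, we have
$$y_{b_j}-y_{o_j}=\frac{g_j(s)}{s+\alpha_j},\qquad (1+s)g_j(s)=\Big(1-\frac1{Z_j(s)}\Big)\frac{s+\alpha_j}{s+1/Z_j(s)}.$$
The last expression is holomorphic on $\mathbb D$ and equals $1+O(N^{-5})$ on its boundary. By the maximum principle, this estimate holds throughout $\mathbb D$.

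*Step 3: the dependence on the digits.* Let $f_0$ be the function $f$ when all digits vanish. Put
$$\Gamma^+(s)=\prod_{i=1}^n(s+k_i)^{-1},\qquad \Gamma^-(s)=\delta-\Gamma^+(s)(s+2)^{-B}.$$
The out-degrees do not depend on the digits. Solving (3) along parts 3, 4 and 5 therefore gives
$$f=f_0+\sum_{\ell=1}^B(s+2)^{-\ell}\sum_{j=1}^K\frac{(\Gamma^+\xi^+_{\ell j}-\Gamma^-\xi^-_{\ell j})\,g_j}{(s+K)(s+\alpha_j)}.\tag{4}$$

When all digits vanish, no edge enters a trap. The nodes outside the traps then form an acyclic graph once the edge leaving $u$ is ignored. For these nodes, (3) gives $|y_i|\le(1+\max_{j:a_{ij}=1}|y_j|)/(1-|s|)$, so $|y_i|\le2N$ on $\mathbb D$. Thus $f_0$ is holomorphic and bounded by $5N$ on $\mathbb D$, and Lemma 3 yields
$$\|\langle f_0\rangle\|\le CN/M.\tag{5}$$

Put $\theta=\delta/K$ and $\theta^\pm=\Gamma^\pm(0)/K$, so that $\theta/2\le\theta^\pm\le2\theta$. The functions $h_j^\pm=\Gamma^\pm g_j/(s+K)$ are bounded by $C\theta$ on $\mathbb D$ and satisfy $h_j^\pm(0)=\theta^\pm(1+O(N^{-5}))$. Let $U^\pm$ be the matrix whose $j$th column is $h_j^\pm(S)\mathbf e_j$. By Lemma 3, every entry of $U^\pm-\theta^\pm I$ is $O(\theta N^{-4})$. Hence
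$$\|U^\pm-\theta^\pm I\|=O(\theta N^{-3}),\tag{6}$$
and (4) becomes
$$\langle f\rangle=\langle f_0\rangle+\sum_{\ell=1}^B(2I+S)^{-\ell}\big(U^+\xi_\ell^+-U^-\xi_\ell^-\big).\tag{7}$$

*Step 4: the choice of digits.* Let $\chi(s_k)=(-1)^{k-1}$ and $\gamma=C_1^{-K}$. Define
$$\rho_0=\gamma\langle\chi\rangle-\langle f_0\rangle,\qquad \rho_\ell=(2I+S)\rho_{\ell-1}-U^+\xi_\ell^++U^-\xi_\ell^- .$$
We choose the digits so that all entries of every $\rho_\ell$ lie in $[-0.9\theta^-,0.9\theta^+]$. This holds for $\ell=0$, because (5) and Lemma 3 give $\|\rho_0\|=O(\theta N^{-4})$.

Suppose that it holds for $\ell-1$, and let $x$ be the $j$th entry of $\rho_{\ell-1}$. Set $\xi^+_{\ell j}=1$ exactly when $2x>0.8\theta^+$, and set $\xi^-_{\ell j}=1$ exactly when $2x<-0.8\theta^-$. Since $1/4\le\theta^+/\theta^-\le4$, in every case
$$2x-\theta^+\xi^+_{\ell j}+\theta^-\xi^-_{\ell j}\in[-0.8\theta^-,0.8\theta^+].$$
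By (6) and $\|S\|=O(N^{-5})$, the $j$th entry of $\rho_\ell$ differs from this number by $O(\theta N^{-3})$. This completes the induction.

By (7), $\langle\gamma\chi-f\rangle=(2I+S)^{-B}\rho_B$. Consequently,
$$|\gamma\chi(s_k)-f(s_k)|=(s_k+2)^{-B}\Big|\sum_j\frac{[\rho_B]_j}{s_k+\alpha_j}\Big|\le2^{-B}\cdot K\cdot2\theta\cdot2MK^4\le 2^{3-B}N^{10}<\gamma .$$
Thus $f$ alternates in sign on $0=s_1<\dots<s_K$, with $f(0)>0$. It therefore has at least $K-1$ distinct positive zeros.

Finally, delete the nodes that are not reachable from $u$. The remaining graph is strongly connected, contains $v$, and has the same function $f$. Lemma 1 completes the proof. ∎

**Remark 1.** With general positive weights, one edge of weight $-\delta\in[-1,0)$ can create $N-3$ negative eigenvalues for large $N$. Take $K=N-2$, $M$ as above, and $\alpha_j=1/(Mj^4)$. Use the nodes $u,v,b_1,\dots,b_K$, with weight $\alpha_j$ on $(b_j,u)$, weight $1/K$ on $(v,b_j)$ and weight $x_j$ on $(u,b_j)$. Then
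$$\langle f\rangle=\Big\langle1-\frac{\delta}{s+1}\Big\rangle+x-\frac\delta K(I+S)^{-1}\mathbf 1 .$$
By Lemma 3, the equation $\langle f\rangle=C_1^{-K}\langle\chi\rangle$ has a solution with $x_j=(1+o(1))\delta/K>0$. The restriction to unweighted graphs in Theorem 3 below therefore cannot be dropped.

### 3.2. Upper bounds for graphs with multiple negative weights

**Question 2.** Can another unweighted graph, or another distribution of the same total negative weight, produce substantially more unstable eigenvalues?

We first show that most unstable eigenvalues must be small. This part requires neither unit weights nor connectivity.

**Theorem 2.** *Let $\mathcal G_1$ have arbitrary non-negative weights and at most $N$ nodes. Let $\eta>0$ and $\beta=\delta/\eta$. Then $L$ has at most*
$$CN^{14/15}(\beta+\beta^2)^{1/15}$$
*eigenvalues $\lambda$ with $\Re\lambda\le0$ and $|\lambda|\ge\eta$.*

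*Proof.* It suffices to prove the bound for $\eta\le|\lambda|\le2\eta$, since the bounds for $\eta,2\eta,4\eta,\dots$ decrease geometrically. Dividing all weights by $\eta$, we may assume $\eta=1$.

Put $\hat\delta=\delta+\delta^2$ and $\sigma=(\hat\delta/N)^{7/15}$. If $\sigma>1/8$, the claim follows from the trivial bound $N$. Assume $\sigma\le1/8$. We count the roots $z$ of $p$ with $\Re z\ge0$ and $1\le|z|\le2$. By Lemma 5 in Appendix B, at most $C\hat\delta/\sigma^2$ of them have $\Re z\ge2\sigma$. Let $n$ be the number of the others.

For $s=\sigma+\mathrm i\omega$ and $\zeta\in\mathbb C$,
$$p(s+\zeta)/p_1(s)=\det\big(I+L_2R(s)+\zeta R(s)\big).$$
Row $i$ of $I+L_2R(s)$ has Euclidean norm at most $1+2\delta_i/\sigma$. Average over the circle $|\zeta|=4\sigma$. The cross terms vanish, so the mean squared Euclidean norm of row $i$ of the displayed matrix is at most
$$(1+2\delta_i/\sigma)^2+16\sigma^2\sum_j|R_{ij}(s)|^2\le\exp\Big(\frac{4\delta_i}\sigma+16\sigma^2\sum_j|R_{ij}(s)|^2\Big).$$
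Jensen's formula on this circle, Hadamard's inequality and concavity of the logarithm give, whenever $p(s)\ne0$,
$$\sum_{p(z)=0}\log^+\frac{4\sigma}{|s-z|}\le8\sigma^2\sum_{i,j}|R_{ij}(s)|^2+\Big(\frac{2\delta}\sigma-\log|F(s)|\Big).\tag{8}$$

Integrate (8) over $\omega\in[1/2,3]$. By Lemmas 5 and 6, the right side contributes at most $CN\sigma^{8/7}+C\hat\delta/\sigma$.

Half of the $n$ remaining roots have $\Im z\in[0.9,2]$. For each of them, $|s-z|\le2\sigma$ whenever $|\omega-\Im z|\le\sigma$. The left side thus contributes at least $n\sigma\log2$. The total number of roots under consideration is therefore at most
$$CN\sigma^{1/7}+C\hat\delta/\sigma^2\le CN^{14/15}\hat\delta^{1/15}.\qquad∎$$

The small eigenvalues are controlled by counting forests.

**Theorem 3.** *Let $N\to\infty$, and let $\delta=\delta(N)\in(0,N^{1/3}]$ satisfy $\log^+(1/\delta)=o(N\log N)$. Let $\mathcal G_1$ be a connected unweighted graph on at most $N$ nodes, and let $\mathcal G_2$ be any set of negative edges of total magnitude $\delta$. Then $L$ has at most*
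$$(1+o(1))\frac{N}{\tau(N^{1/2}/\delta)}$$
*eigenvalues with non-positive real part, uniformly in $\mathcal G_1$ and $\mathcal G_2$.*

*Proof.* Put $t_*=\tau(N^{1/2}/\delta)$, so that $t_*\to\infty$ and $t_*=o(N)$. Define $\eta=\delta/\beta$, where
$$\beta=\begin{cases}N^{1/2}(\log N)^{-30}&\text{if }\delta\ge e^{-\log^2N},\\ N^{-15}&\text{otherwise.}\end{cases}$$
In both cases, $\log(1/\eta)\sim\log(N^{1/2}/\delta)$. With $\hat\beta=\beta+\beta^2$, we also have
$$\hat\beta+N^{14/15}\hat\beta^{1/15}=o(N/t_*).\tag{9}$$
Indeed, in the first case the left side is $O(N/\log^4N)$ and $t_*=O(\log^2N)$. In the second case the left side tends to zero. By Theorem 2, it remains to bound the number $n$ of roots of $p$ in $|z|\le\eta$.

Apply Lemma 5 with $\sigma=1/8$ to the weights divided by $\eta$. It provides a point $s_0$ with
$$\Re s_0=\eta/8,\qquad|s_0|\le4\eta,\qquad\log|F(s_0)|\ge-C\hat\beta .$$
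Let $\Lambda=\log(1/\eta)$ and $q=\Lambda\eta$, and define $t$ by $t^{t+1}=1/q$. Then $\Lambda\to\infty$ and $t\sim t_*$. Integrating the inequality of Lemma 7 gives
$$\log\frac{p_1(q)}{p_1(\eta/8)}\le\Big(1+\frac Nt+\frac N{t^2}\Big)\log(8\Lambda).$$

The $n$ roots lie within $5\eta$ of $s_0$. The disc of radius $q-4\eta$ about $s_0$ lies in $|s|\le q$. Jensen's formula and Lemma 4 now yield
$$n\log\frac{\Lambda-4}5\le\log\frac{p_1(q)e^{2\delta/q}}{p_1(\eta/8)\,|F(s_0)|}\le(1+o(1))\frac N{t_*}\log(8\Lambda)+C\hat\beta .$$
Dividing by $\log((\Lambda-4)/5)$ and using (9) completes the proof. ∎

Let $\nu(N,\delta)$ be the largest number of unstable eigenvalues of $L$ over connected unweighted graphs on at most $N$ nodes and negative edges of total magnitude $\delta$. Theorems 1 and 3 give the following.

**Corollary 1.** *Let $N\to\infty$, $0<\delta\le1$ and $\log(1/\delta)=o(N\log N)$. Then*
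$$\nu(N,\delta)=\Theta\Big(\frac{N\log\log(N/\delta)}{\log(N/\delta)}\Big).$$
*For $\delta=1$,*
$$\Big(\frac1{10}-o(1)\Big)\frac{N\log\log N}{\log N}\le\nu(N,1)\le(2+o(1))\frac{N\log\log N}{\log N}.$$
*If $\log(1/\delta)/\log N\to\infty$, then*
$$\nu(N,\delta)=(1+o(1))\frac{N\log\log(1/\delta)}{\log(1/\delta)}.$$
*All three statements remain true when the maximum is restricted to strongly connected graphs with a single negative edge that satisfies (2).*

## 4. Application

Consider the consensus dynamics $\dot{\mathbf x}=-L\mathbf x$. The disagreement $Q\mathbf x$ evolves under $-\bar L$. The initial states that lead to consensus therefore form a subspace, whose codimension is the number of eigenvalues of $\bar L$ with non-positive real part.

In a connected undirected network with one added antagonistic link, this codimension is at most one. A single linear constraint on the initial state then ensures consensus. In a connected directed network with unit weights and one added link of weight $-1$, the worst case requires $\Theta(N\log\log N/\log N)$ constraints. The order is the same when the link has weight $-N^{-a}$ for any fixed $a>0$.

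The unstable modes of our construction grow slowly, at rates below $\delta N^{-6}$. Some slowness is unavoidable. By Theorem 2, for $\delta=1$ and fixed $\epsilon\in(0,1/2)$, only $O(N^{1-2\epsilon/15})$ unstable eigenvalues can have modulus at least $N^{-1/2+\epsilon}$.

## 5. Conclusion

We have determined the order of the largest number of Laplacian eigenvalues that one edge of weight $-1$ can destabilize in a connected unweighted directed graph. Imposing the necessary condition of [1] does not lower this order, and spreading the negative weight over many edges does not raise it. For $\log N\ll\log(1/\delta)\ll N\log N$, we have also found the leading constant. For $\delta=1$, the gap between the constants $1/10$ and $2$ remains open.

## Appendix A

These two lemmas support Theorem 1.

**Lemma 2.** *For integers $m\ge2$ and $Z\ge1$, there is an unweighted graph on $n\le2m+\log_mZ+1$ nodes, called a trap, with an entrance $b$ and one additional outgoing edge to $u$, such that:*

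1. *every node of the trap reaches $u$;*
2. *equations (3) give $y_b(s)=1/(s+1/Z(s))$, where $Z(0)=Z$ and $Z(s)$ is a non-negative combination of products of at most $n$ factors $(1+s/k)^{\pm1}$ with $k\ge1$.*

*Proof.* Starting from $Z$, repeated division with remainder produces integers $Z=z_{h+1}>\dots>z_1=0$ with
$$m_i=\min(m,z_{i+1}),\qquad z_{i+1}=m_i(z_i+1)+\varepsilon_i,\qquad0\le\varepsilon_i<m_i .$$
Since $z_i<z_{i+1}/m$, we have $h\le\log_mZ+1$.

Take a path $b=q_1\to\dots\to q_h\to q_{h+1}=u$ and two further sets $\mathcal A,\mathcal A'$ of $m$ nodes each. Every node of $\mathcal A$ has one edge, ending at $b$. Every node of $\mathcal A'$ has one edge, ending in $\mathcal A$. For $i\le h$, give $q_i$ another $\varepsilon_i$ edges into $\mathcal A'$ and $m_i-1-\varepsilon_i$ edges into $\mathcal A$.

The vector $x=\mathbf 1-sy$ satisfies $x_u=1$ and $(s+d_i)x_i=\sum_ja_{ij}x_j$ for $i\ne u$. It therefore equals $x_b/(1+s)$ on $\mathcal A$ and $x_b/(1+s)^2$ on $\mathcal A'$. The equations along the path give $x_{q_i}=x_b(1+sz_i(s))$, where $z_1(s)=0$ and
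$$z_{i+1}(s)=1+(s+m_i)z_i(s)+\frac{m_i-1}{1+s}+\frac{\varepsilon_i}{(1+s)^2}.$$
By induction, $z_i(0)=z_i$, and $Z(s):=z_{h+1}(s)$ has the stated form with at most $h+1$ factors per product. Finally, $x_u=1$ gives $x_b=1/(1+sZ(s))$, which is the claimed formula for $y_b$. ∎

**Lemma 3.** *Let $N$ be large, $2\le K\le N$, $M\ge N^6$, and $\alpha_j=(1+O(N^{-5}))/(Mj^4)$ for $j\le K$. Put $s_k=(k-1)/(MK^5)$ for $k\le K$. Every real function $\varphi$ on these points has unique coordinates $\langle\varphi\rangle\in\mathbb R^K$ such that*
$$\varphi(s_k)=\sum_{j=1}^K\frac{\langle\varphi\rangle_j}{s_k+\alpha_j}\qquad(1\le k\le K).$$
*Furthermore:*

1. *$\|\langle1\rangle\|\le C/M$.*
2. *There is a matrix $S$ with $\|S\|\le CN^{-5}$ such that $\langle s\varphi\rangle=S\langle\varphi\rangle$ for all $\varphi$.*
3. *Let $g$ be holomorphic on $\mathbb D=\{|s|\le1/(10N)\}$, real on the real axis, and bounded by $G$. Then $\langle g\varphi\rangle=g(S)\langle\varphi\rangle$ and $\|g(S)-g(0)I\|\le CGN^{-4}$.*
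4. *If $\chi(s_k)=(-1)^{k-1}$, then $\|\langle\chi\rangle\|\le C_1^K/M$ for an absolute constant $C_1\ge2$.*

*Proof.* The $\alpha_j$ are positive and distinct. Existence and uniqueness follow from the invertibility of the Cauchy matrix. Put $V(s)=\prod_k(s-s_k)$ and $W(s)=\prod_j(s+\alpha_j)$.

*Proof of 1.* The function $1-V/W$ vanishes at infinity and equals $1$ at each $s_k$. Its residues are therefore the coordinates of $1$, and
$$|\langle1\rangle_j|=\Big|\frac{V(-\alpha_j)}{W'(-\alpha_j)}\Big|=\alpha_j\,\frac{\prod_k(1+s_k/\alpha_j)}{\prod_{i\ne j}|1-\alpha_i/\alpha_j|}.$$
Since $\sum_ks_k\le1/(2MK^3)$, the product in the numerator is at most $\exp(j^4/K^3)\le e^j$.

For $i\ne j$ we have $|i^4-j^4|\ge j^3$, so $|1-\alpha_i/\alpha_j|=|1-j^4/i^4|(1+O(N^{-4}))$. Including the factors with $i>K$ only decreases the product. The denominator is thus at least
$$\frac12\prod_{i\ge1,\ i\ne j}\Big|1-\frac{j^4}{i^4}\Big|=\frac{\sinh\pi j}{8\pi j}.$$
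The equality follows from $\prod_{i\ge1}(1-x^4/i^4)=\sin(\pi x)\sinh(\pi x)/(\pi x)^2$, on removing the $j$th factor and letting $x\to j$. Hence
$$|\langle1\rangle_j|\le C\alpha_j\le C/M.\tag{10}$$

*Proof of 2.* The identity $s/(s+\alpha_j)=1-\alpha_j/(s+\alpha_j)$ gives $S=\langle1\rangle\mathbf 1^T-\operatorname{diag}(\alpha_j)$. Thus $\|S\|\le CK/M$.

*Proof of 3.* The $n$th Taylor coefficient of $g$ has modulus at most $G(10N)^n$. Apply part 2 to each term of the series.

*Proof of 4.* The function
$$\frac{W(s_k)\,V(s)}{V'(s_k)(s-s_k)\,W(s)}$$
vanishes at infinity, equals $1$ at $s_k$, and vanishes at the other points $s_l$. By (10), its residues have modulus at most $CW(s_k)/|V'(s_k)|$. Moreover,
$$W(s_k)\le\frac{3^K}{M^K(K!)^4},\qquad|V'(s_k)|=\frac{(k-1)!\,(K-k)!}{(MK^5)^{K-1}}\ge\frac{(K-1)!}{(2MK^5)^{K-1}}.$$
Using $K!\ge(K/e)^K$, the ratio is at most $(6e^5)^K/M$. Summing over $k$ proves the claim. ∎

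## Appendix B

The remaining lemmas support Theorems 2 and 3. Only Lemma 7 assumes unit weights.

**Lemma 4.** *The following inequalities hold.*

1. *$|F(s)|\le e^{2\delta/\Re s}$ for $\Re s>0$.*
2. *$|F(x)|\ge e^{-4\delta/x}$ for real $x\ge4\delta$.*
3. *$|p_1(s)|\ge p_1(\Re s)$ for $\Re s>0$.*
4. *$|p(s)|\le p_1(q)e^{2\delta/q}$ for $q>0$ and $|s|\le q$.*

*Proof.* Row $i$ of $X=L_2R(s)$ has $\ell^1$ norm at most $2\delta_i/\Re s$. Hadamard's inequality gives part 1.

For $s=x\ge4\delta$, we have $\|X\|\le1/2$ and $|\operatorname{tr}X^k|\le(2\delta/x)2^{1-k}$. The series for $\log\det(I+X)$ gives part 2.

The function $\log|p_1(s+t)|-\log p_1(\Re s+t)$ tends to zero as $t\to\infty$. Its derivative is $\Re\operatorname{tr}R(s+t)-\operatorname{tr}R(\Re s+t)\le0$. This gives part 3.

Finally, (1) gives $|p(s)|\le\det(qI+L_1-L_2)=p_1(q)\det(I-L_2R(q))$. Bounding the last determinant as in part 1 gives part 4. ∎

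**Lemma 5.** *Let $0<\sigma\le1/8$ and $\hat\delta=\delta+\delta^2$. Then $p$ has at most $C\hat\delta/\sigma^2$ roots with $\Re z\ge2\sigma$ and $|z|\le2$. Furthermore,*
$$\int_{1/2}^3\Big(\frac{2\delta}\sigma-\log|F(\sigma+\mathrm i\omega)|\Big)d\omega\le\frac{C\hat\delta}\sigma .$$

*Proof.* Put $H=e^{-2\delta/\sigma}F$ and $x=4+4\delta$. By Lemma 4, $|H|\le1$ on $\Re s\ge\sigma$, and $-\log|H(x)|\le3\delta/\sigma$. The function $H$ is rational and nonzero at infinity. The Poisson–Jensen formula reads
$$-\log|H(x)|=\sum_{\substack{p(z)=0\\ \Re z>\sigma}}\frac12\log\Big(1+\frac{4(x-\sigma)(\Re z-\sigma)}{|x-z|^2}\Big)+\frac1\pi\int_{\mathbb R}\frac{(x-\sigma)\big(-\log|H(\sigma+\mathrm i\omega)|\big)}{(x-\sigma)^2+\omega^2}\,d\omega .$$
All summands and the integrand are non-negative. Each root in the statement contributes at least $c\sigma/x$. The Poisson kernel is at least $c/x$ on $[1/2,3]$. Since $x\delta=4\hat\delta$, both claims follow. ∎

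The next lemma improves the trivial bound $\sigma^{-2}$ to a power smaller than $\sigma^{-1}$, uniformly in the weights. This gain is what allows (8) to count roots arbitrarily close to the imaginary axis.

**Lemma 6.** *For $0<\sigma\le1/8$ and every node $i$,*
$$\int_{1/2}^3\sum_j|R_{ij}(\sigma+\mathrm i\omega)|^2\,d\omega\le C\sigma^{-6/7}.$$

*Proof.* Put $\kappa_j=R_{jj}(1)\in(0,1]$ and $\kappa=\sigma^{1/7}$. We split the sum according to the size of $\kappa_j$.

*Case 1: $\kappa_j\ge\kappa$.* Let $s=\sigma+\mathrm i\omega$ with $\omega\in[1/2,3]$, and let $T=R(1+s)$. For any node $j$ and a suitable phase $\phi$,
$$\kappa_j-|T_{jj}|=\int_0^\infty e^{-t}P_{jj}(t)\big(1-e^{-\sigma t}\cos(\omega t-\phi)\big)dt .$$
Let $\gamma=\kappa_j/14$. The set of $t$ for which $\omega t-\phi$ lies within $\gamma$ of $2\pi\mathbb Z$ meets each unit interval in measure at most $4\gamma$. Its mass under $e^{-t}P_{jj}(t)\,dt$ is therefore at most $7\gamma=\kappa_j/2$. The bracket is non-negative everywhere and is at least $1-\cos\gamma$ outside this set. Hence $\kappa_j-|T_{jj}|\ge c\kappa_j^3$.

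Let $|T|$ be the matrix of absolute values. It is dominated by the stochastic matrix $R(1)$, so the $j$th entry of $(I-|T|)\mathbf 1$ is at least $c\kappa_j^3$. Also $\|T\|\le1/(1+\sigma)$, which gives
$$R(s)=\sum_{n\ge1}T^n,\qquad\sum_{n\ge1}|T|^n(I-|T|)\mathbf 1=|T|\mathbf 1\le\mathbf 1 .$$
It follows that $\sum_j|R_{ij}(s)|\kappa_j^3\le C$. The nodes with $\kappa_j\ge\kappa$ thus contribute at most $C\kappa^{-6}$.

*Case 2: $\kappa_j<\kappa$.* For $k\ne j$, we have $(1+d_k)R_{kj}(1)=\sum_la_{kl}R_{lj}(1)$. Hence column $j$ of $R(1)$ attains its maximum on the diagonal. For every $a\ge0$, this gives
$$\int_a^{a+1}P_{ij}(t)\,dt\le e\sum_kP_{ik}(a)R_{kj}(1)\le e\kappa_j .$$
The function
$$h(t)=\int_0^te^{-(t-t')}e^{-\sigma t'}P_{ij}(t')\,dt'\qquad(t\ge0)$$
therefore satisfies $0\le h\le C\kappa_j$. Its integral is $R_{ij}(\sigma)$, and its Fourier transform is $R_{ij}(\sigma+\mathrm i\omega)/(1+\mathrm i\omega)$. Plancherel's theorem gives
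$$\int_{1/2}^3|R_{ij}(\sigma+\mathrm i\omega)|^2d\omega\le C\int_0^\infty h^2\le C\kappa_jR_{ij}(\sigma).$$
Since $\sum_jR_{ij}(\sigma)=1/\sigma$, these nodes contribute at most $C\kappa/\sigma$.

Both contributions are at most $C\sigma^{-6/7}$. ∎

**Lemma 7.** *Let $\mathcal G_1$ be connected and unweighted, with at most $N$ nodes. If $t\ge1$ and $0<q\le t^{-t-1}$, then*
$$\frac{q\,p_1'(q)}{p_1(q)}\le1+\frac Nt+\frac N{t^2}.$$

*Proof.* Choose a forest of $\mathcal G_1$ with probability proportional to $q^{\#\text{trees}}$. By (1), the left side is its expected number of trees. Fix a spanning tree $\mathcal T$ directed towards a globally reachable node $g$. One tree of the forest contains $g$, and at most $N/t$ trees have more than $t$ nodes. Call the remaining trees *small*.

Let $\mathcal F$ be a forest with a small tree on the node set $\mathcal S$. Follow $\mathcal T$ from the root of this tree until the path first leaves $\mathcal S$, along an edge $(w,w')$. Give each node of this path up to $w$ its outgoing edge in $\mathcal T$, replacing its old edge if it has one.

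Every node of $\mathcal S$ now reaches this path and leaves $\mathcal S$ through $w$. The result is therefore a forest $\mathcal F'$ with one tree fewer. Moreover, $\mathcal S$ is exactly the set of nodes that reach $w$ in $\mathcal F'$, including $w$ itself.

Thus $(\mathcal F',w)$ determines $\mathcal S$ and all edges of $\mathcal F$ outside $\mathcal S$. By Cayley's formula, it arises from at most $|\mathcal S|^{|\mathcal S|-1}\le t^{t-1}$ pairs $(\mathcal F,\mathcal S)$. The probability of $\mathcal F$ is $q$ times that of $\mathcal F'$, and there are at most $N$ choices of $w$. The expected number of small trees is therefore at most $qNt^{t-1}\le N/t^2$. ∎
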